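\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\st}{\mathrm{st}}
\newcommand{\scan}{\mathrm{scan}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Detecting elevated signals planted after the noise:\\ The sharp worst-case price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $Y=\theta+Z$, where $Z$ is a standard Gaussian vector, and test $\theta=0$ against a known class of nonnegative signals with at most $K$ nonzero entries, such as planted submatrices, cliques or paths. Minimax theory fixes $\theta$ before the noise is drawn. We let an adversary choose it afterwards. At any fixed level of risk, we prove that this raises the separation rate by at most a factor of order $\sqrt{\log(eK)}$, for every class and in every dimension. We also construct classes for which every test must pay this factor. The upper bound is attained by a scan of linear statistics calibrated with a union bound. Such a scan is therefore optimal within the same factor in every ordinary detection problem of this type. For planted submatrices of any shape, we show that the adversary costs only a constant factor.
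\end{abstract}

\section{Introduction}

Many detection problems ask whether some structured set of coordinates of a Gaussian vector has an elevated mean. The set may be a path \cite{ACHZ}, a cluster \cite{ACD}, a submatrix \cite{BI,KC}, or a member of an arbitrary family \cite{ABDL}. The standard procedure is a scan, which computes one linear statistic per window and applies a union bound. Its guarantee is very strong: on a single event for the noise, it detects all the signals at once. It therefore remains valid if the location of the signal depends on the noise, as when a bicluster is inserted into existing data by someone who wants it to go unnoticed.

The usual scan is often suboptimal, however. Knight and Chhor \cite{KC} recently showed that it loses an unbounded factor for imbalanced submatrices, even when combined with the sum test. Their optimal tests use truncated $\chi^2$ statistics, and their power analysis requires the signal to be fixed in advance. This raises two questions for a general class of signals. How much is lost by the best scan? And how much must \emph{any} test lose if the signal may depend on the noise? We show that both questions have the same worst-case answer.

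We observe
\[
Y=\theta+Z,\qquad Z\sim N(0,I_n).
\]
Let $T\subset\R_+^n\setminus\{0\}$ be a nonempty set of templates. We call $T$ \emph{$K$-sparse} if each template has at most $K$ nonzero entries. For $\mu>0$, put
\[
\Theta(T,\mu)=\bigcup_{t\in T}\{\theta:\ \theta_i\ge\mu t_i\text{ if }t_i>0,\quad \theta_i=0\text{ if }t_i=0\}.
\]
A family $\cC$ of subsets of $[n]$ is identified with the set of its indicator vectors. We test
\[
H_0:\theta=0\qquad\text{against}\qquad H_1(\mu):\theta\in\Theta(T,\mu)
\]
with a Borel map $\Delta:\R^n\to\{0,1\}$.

\begin{definition}
The ordinary risk and the noise-aware risk of $\Delta$ are
\begin{align*}
\cR(\Delta,\mu)&=\PP(\Delta(Z)=1)+\sup_{\theta\in\Theta(T,\mu)}\PP(\Delta(\theta+Z)=0),\\
\cR^\dagger(\Delta,\mu)&=\PP(\Delta(Z)=1)+\PP\big(\exists\,\theta\in\Theta(T,\mu):\ \Delta(\theta+Z)=0\big),
\end{align*}
where the last term is read as an outer probability if necessary.
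\end{definition}

\begin{definition}
Fix $\eta\in(0,1)$. The ordinary and noise-aware separation rates are
\[
\mu^*(T)=\inf\{\mu>0:\inf_\Delta\cR(\Delta,\mu)<\eta\},\qquad
\mu^\dagger(T)=\inf\{\mu>0:\inf_\Delta\cR^\dagger(\Delta,\mu)<\eta\}.
\]
\end{definition}

The next quantity is a symmetric form of the focused width of \cite{MPV}. It measures the best scan in which each signal is assigned a window before the noise is drawn.

\begin{definition}
The focused width $\widetilde w(T)$ is the infimum of $\E\sup_{v\in\mathcal V}|\ip vZ|$ over all $\mathcal V\subset\R^n$ such that every $\theta\in\Theta(T,1)$ satisfies $\ip v\theta\ge1$ for some $v\in\mathcal V$.
\end{definition}

\subsection{Prior work}

Addario-Berry, Broutin, Devroye and Lugosi \cite{ABDL} studied $\mu^*$ for arbitrary families of sets. They obtained upper bounds from the scan and sum tests, and lower bounds from the overlap of two random members. For submatrices, these two tests are optimal in a balanced regime \cite{BI}, and \cite{KC} gives the rate for all shapes using the truncated statistics of \cite{CCT}. Abdalla, Paouris and Vershynin \cite{APV} asked whether the second moment lower bound determines the ordinary rate for every set of directions. Zheng and Wang \cite{ZW} proved that it does. Their test is a mixture likelihood ratio, and its guarantee concerns a signal fixed before the noise.

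Mendelson, Paouris and Vershynin \cite{MPV} studied the noise-aware problem. They showed that a scaled Gaussian width gives the rate for highly symmetric classes, and conjectured that the focused width is the right parameter in general. Their symmetry assumption excludes nonnegative signals. Smirnov \cite{Smirnov} treats signed perturbations of fixed magnitude. We are not aware of an earlier general bound on $\mu^\dagger/\mu^*$ for elevated signals. Adaptive and oblivious adversaries have also been compared in the different setting where a fraction of an i.i.d.\ sample is corrupted \cite{BV,CHLLN}.

Our main theorem has the same form as the Kahn--Kalai conjecture \cite{KK}, proved in \cite{PP}: the best union bound locates a threshold up to a factor that depends logarithmically on the size of the planted sets. We do not use that result.

Several of our tools are borrowed. The moment tensor certificate in Section~\ref{sec:ub} and the reverse hypercontractive test in Appendix~\ref{app:easy} follow \cite{ZW}. The adversary in our lower bound moves along the symmetric chains of the Boolean cube \cite{BTK,GK}. Probing a set with tree percolation is an idea from \cite{Lyons}.

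\subsection{Our contributions}

\begin{enumerate}
\item For every $K$-sparse class of nonnegative templates, we prove
\[
\mu^*\le\mu^\dagger\lesssim\widetilde w\lesssim\sqrt{\log(eK)}\,\mu^*.
\]
No symmetry is assumed, and the ambient dimension does not appear. The scan that attains this bound also works under any sub-Gaussian noise, with arbitrary dependence between coordinates.
\item We construct families of sets with $\mu^\dagger\gtrsim\sqrt{\log(eK)}\,\mu^*$. In the worst case, the logarithm is thus unavoidable for all tests.
\item We identify two situations where the price is constant. The first is the planted submatrix of any shape. The second concerns an arbitrary family of sets and an adversary who may erase part of a signal but cannot move it. There the benchmark is the ordinary rate for detecting a constant fraction of a member of the family.
\end{enumerate}

Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:ub} constructs the scan. Section~\ref{sec:comp} relates the results to the literature, and Section~\ref{sec:disc} lists open questions. All proofs are in the supplement.

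\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\one_S$ for the indicator vector of $S$, $e_i=\one_{\{i\}}$, and $a\wedge b=\min(a,b)$. Inequalities between vectors hold coordinatewise. The standard Gaussian measure is $\gamma$, and $\Phi$ is the normal distribution function. For a tuple $I=(i_1,\dots,i_k)$ we put $x^I=x_{i_1}\cdots x_{i_k}$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\eta$.

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $\eta\in(0,1)$ and an integer $K\ge1$.
\begin{enumerate}
\item There are $n\le K^2$ and a family $\cC$ of subsets of $[n]$, of a common size at most $K$, such that $0<\mu^*(\cC)<\infty$ and
\[
\mu^\dagger(\cC)\gtrsim\sqrt{\log(eK)}\;\mu^*(\cC).
\]
\item For every $n$ and every $K$-sparse $T\subset\R_+^n\setminus\{0\}$,
\[
\mu^*(T)\le\mu^\dagger(T)\lesssim\widetilde w(T)\lesssim\sqrt{\log(eK)}\;\mu^*(T).
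\]
\end{enumerate}
\end{theorem}

The largest possible ratio $\mu^\dagger/\mu^*$ over $K$-sparse classes is therefore of exact order $\sqrt{\log(eK)}$, and so is the largest ratio $\widetilde w/\mu^*$.

The family in the first part consists of sets of about $\sqrt n$ points that look like sets of box dimension $1/2$. Their clustering at $\log n$ different scales makes them detectable at amplitude $1/\sqrt{\log n}$. An adversary who sees the noise can hide such a set at amplitude one, by placing it at record times of the random walk formed from the signs of the noise.

For the second part, we start from the fact that the second moment method cannot prove impossibility above $\mu^*$. By duality, there is a polynomial with nonnegative coefficients that is large on every signal. We cut its coefficient tensors into one-dimensional slices and show that these slices, together with single coordinates, are a sufficient set of windows.

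\section{Upper bounds}\label{sec:ub}

Fix $\mu_0>\mu^*(T)$. In the Hilbert space $\bigoplus_{k\ge1}(\R^n)^{\otimes k}$, define
\[
\Psi(x)=\big(x^{\otimes k}/\sqrt{k!}\big)_{k\ge1},\qquad\text{so that}\qquad\ip{\Psi(x)}{\Psi(y)}=e^{\ip xy}-1.
\]
Let $V=(V_k)_{k\ge1}$ be the point of least norm in the closed convex hull of $\Psi(\mu_0T)$. Each $V_k$ is a symmetric tensor with nonnegative entries. Whenever $V_k\ne0$, the formula
\[
q_k(I)=V_k(I)^2/\|V_k\|^2,\qquad I\in[n]^k,
\]
defines an exchangeable probability distribution. For a shorter tuple $I$, let $q_k(I)$ be the probability of having $I$ as a prefix. In particular $q_k(\emptyset)=1$.

We use two kinds of windows $w$, each with a weight $\rho(w)$.
\begin{itemize}
\item For each such $k$ and each tuple $I$ of length $0,\dots,k-1$ with $q_k(I)>0$, take the slice
\[
w_{k,I}=\Big(\sqrt{q_k(I,i)/q_k(I)}\Big)_{i\in[n]},\qquad\rho(w_{k,I})=2^{-k-1}q_k(I)/k.
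\]
\item Take each $e_i$ for which the weight $\rho(e_i)=\sum_k2^{-k-1}q_k(i)$ is positive.
\end{itemize}
Repeated windows are kept as separate members of the family. All windows are nonnegative unit vectors, and the weights sum to at most one. Set $\Lambda=4eK^2$ and
\[
z_w^2=\max\Big\{1,\frac{\log(1/\rho(w))}{\log\Lambda}\Big\},\qquad h=\sqrt{2\log\Lambda}+\sqrt{2\log(6/\eta)}.
\]
The scan statistic and its test are
\[
t_\scan(Y)=\sup_w\frac{|\ip wY|}{z_w},\qquad\Delta_\scan(Y)=\one\{t_\scan(Y)>h\}.
\]

\begin{proposition}\label{prop:scan}
Let $T$ be $K$-sparse and let $\mu>20h\mu_0/(1-\eta)$. Let $Z$ be any random vector with $\PP(|\ip wZ|>r)\le2e^{-r^2/2}$ for all unit vectors $w$ and all $r>0$. With probability at least $1-\eta/3$, we have $\Delta_\scan(Z)=0$ and
\[
\Delta_\scan(\theta+Z)=1\quad\text{for all }t\in T\text{ and all }\theta\ge\mu t.
\]
\end{proposition}

At the cost of a second factor $\sqrt{\log(eK)}$, the windows can be ordinary sets.

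\begin{corollary}\label{cor:sets}
Let $T$ be $K$-sparse. There are sets $B\subset[n]$ of size at most $16K^2$ and cutoffs $h_B$ with the following property. The test that rejects when $|\sum_{i\in B}Y_i|>h_B\sqrt{|B|}$ for some $B$ has noise-aware risk below $\eta$ for $\mu\ge C\log(eK)\,\mu_0$, where $C$ depends only on $\eta$.
\end{corollary}

\subsection{An adversary who cannot move the signal}

Suppose that $S\in\cC$ is chosen in advance. After seeing the noise, the adversary may erase any part of the signal, provided that a fraction $\alpha$ remains. Let $\cC_\alpha$ be the family of all $S'\subset S\in\cC$ with $|S'|\ge\alpha|S|$. An amplitude of $\mu^*(\cC_\alpha)$ is clearly necessary. The next result has no logarithmic loss.

\begin{proposition}\label{prop:erase}
Let $\cC$ be any family of nonempty subsets of $[n]$ and let $\alpha\in(0,1]$. There is $C$, depending only on $\alpha$ and $\eta$, such that for $\mu>C\mu^*(\cC_{\alpha/2})$ some test satisfies
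\[
\PP(\Delta(Z)=1)+\max_{S\in\cC}\PP\big(\exists\,S'\subset S:\ |S'|\ge\alpha|S|,\ \Delta(\mu\one_{S'}+Z)=0\big)<\eta.
\]
\end{proposition}

\section{Comparison with existing results}\label{sec:comp}

\subsection{Relation to Knight and Chhor}

Let $\cC$ be the family of $s_1\times s_2$ submatrices of a $d_1\times d_2$ matrix. Put
\[
H_1=\log\Big(e\binom{d_1}{s_1}\Big),\qquad
\psi_{12}=\frac1{s_1}\log\Big(1+\frac{d_2H_1}{s_2^2}\Big),\qquad
\phi_{12}=\frac{d_1}{s_1^2}\log\Big(1+\frac{d_2}{s_2^2}\Big),
\]
and define $H_2,\psi_{21},\phi_{21}$ by exchanging the indices. Theorem 1 of \cite{KC} states that $(\mu^*)^2\asymp(\psi_{12}+\psi_{21})\wedge\phi_{12}\wedge\phi_{21}$. This rate survives the stronger adversary.

\begin{proposition}\label{prop:sub}
For all $1\le s_1\le d_1$ and $1\le s_2\le d_2$,
\[
(\mu^\dagger)^2\asymp(\psi_{12}+\psi_{21})\wedge\phi_{12}\wedge\phi_{21}.
\]
\end{proposition}

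Our tests keep the layout of those in \cite{KC}, but use the soft threshold $\st_\tau(y)=\operatorname{sign}(y)(|y|-\tau)_+$ in place of the truncated square.

Corollary~\ref{cor:sets} is consistent with the suboptimality of the scan found in \cite{KC}. That result concerns windows of the same shape as the signal, supplemented by the total sum. Our windows may be larger or smaller than the signal.

\subsection{Relation to the focused width}

For nonnegative classes, Theorem~\ref{thm:main} shows that the focused width determines the noise-aware rate within a factor of order $\sqrt{\log(eK)}$, in line with the proposal of \cite{MPV}. An unbounded factor is needed here even for unstructured sparse vectors.

\begin{proposition}\label{prop:width}
Let $\cC$ consist of all subsets of $[n]$ of size $s=\lfloor\sqrt{n/\log n}\rfloor$. For large $n$,
\[
\mu^\dagger(\cC)\asymp\sqrt{\log\log n},\qquad\widetilde w(\cC)\gtrsim\sqrt{\log n}.
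\]
\end{proposition}

\subsection{Signed signals}

Nonnegativity cannot be dropped. A fixed vector in $\R^K$ is detectable once its norm is a large multiple of $K^{1/4}$ \cite{IS}. The choice $\theta=-2Z$ has norm about $2\sqrt K$, and $\theta+Z$ has exactly the null law. The price for signed signals can thus be polynomial in $K$.

\section{Discussion}\label{sec:disc}

\subsection{Discussion on the proposed tests}

A truncated square does not register the move of a statistic from $-a$ to $a$, which an adversary can produce with a positive signal. The soft threshold increases by at least $b-2\tau$ across every interval of length $b$, wherever that interval lies. This is why it gives Proposition~\ref{prop:sub}. The first part of Theorem~\ref{thm:main} shows that no such repair is available for all classes.

The windows of $\Delta_\scan$ come from a convex problem over all priors on $T$. We do not claim that they can be found or scanned efficiently.

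\subsection{Conclusion and future work}

We have determined the worst-case price of letting an elevated signal depend on the noise, and shown that a scan never pays more than this. Three questions remain.
\begin{itemize}
\item \underline{Individual classes}: Theorem~\ref{thm:main} and Proposition~\ref{prop:width} show that neither $\mu^*$ nor $\widetilde w$ always equals $\mu^\dagger$ up to constants. We do not know an explicit quantity that does.
\item \underline{Unweighted windows}: The factor $\log(eK)$ in Corollary~\ref{cor:sets} may be improvable.
\item \underline{Signed classes}: Our argument does not decide whether the noise-aware rate and the focused width always agree up to logarithms.
\end{itemize}

\newpage
\appendix
\begin{center}\LARGE Supplementary Material\end{center}

We use two standard facts. The first is the second moment bound \cite{IS}. If $\theta,\theta'$ are independent draws from a finitely supported prior on $\Theta(T,\mu)$, the likelihood ratio of the mixture has second moment $\E e^{\ip\theta{\theta'}}$ under the null, and every test satisfies
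\begin{equation}\label{eq:second}
\cR(\Delta,\mu)\ge1-\tfrac12\big(\E e^{\ip\theta{\theta'}}-1\big)^{1/2}.
\end{equation}
The second is reverse hypercontractivity \cite{Borell}. Let $P_rf(z)=\E f(rz+\sqrt{1-r^2}\,Z)$ for $r\in[0,1]$. For positive $f$, write $\|f\|_p=(\E f(Z)^p)^{1/p}$ and $\|f\|_0=\exp\E\log f(Z)$. Then
\begin{equation}\label{eq:borell}
\|P_rf\|_q\ge\|f\|_p\qquad\text{if }q<p<1\text{ and }r^2\le\frac{1-p}{1-q}.
\end{equation}

\section{Proof of lower bound}

Since $\mu^\dagger\ge\mu^*$, the family $\{\{1\}\}$ proves the first part of Theorem~\ref{thm:main} when $K$ is below any constant depending on $\eta$. For larger $K$, set
\[
L=2\lfloor\log_2K\rfloor,\qquad n=2^L,\qquad s=\Big\lfloor\frac{1-\eta}2\sqrt n\Big\rfloor,\qquad\bar\kappa=\frac{18}{1-\eta}.
\]
We may assume $L\ge2$ and $s\ge1$. Then $s\asymp\sqrt n$, $s\le K$ and $L\asymp\log(eK)$.

For $S\subset[n]$, let $N_l(S)$ be the number of dyadic intervals of length $2^l$ that meet $S$, and put $\kappa_l(S)=2^{(l-L)/2}N_l(S)$. Define
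\[
\cC=\Big\{S\subset[n]:\ |S|=s,\quad\frac1L\sum_{l=0}^{L-1}\kappa_l(S)\le\bar\kappa\Big\}.
\]
We show that $\cC$ is nonempty, that $\mu^\dagger(\cC)\ge1$, and that $\mu^*(\cC)\lesssim L^{-1/2}$. Positivity of $\mu^*(\cC)$ follows from \eqref{eq:second} with a point mass.

\subsection{A noise-aware adversary hides amplitude one}

For $z\in\R^n$ with no zero coordinate, let $W_j=\sum_{i\le j}\operatorname{sign}(z_i)$ for $0\le j\le n$. Let $M=-\min_jW_j$, and let $\sigma_m$ be the first time that $W$ equals $-m$. When $M\ge s$, put
\[
S(z)=\{\sigma_{M-s+1},\dots,\sigma_M\}.
\]
Let $E$ be the set of $z$ for which $M\ge s$ and $S(z)\in\cC$. It is a union of open orthants.

\begin{lemma}\label{lem:E}
We have $\gamma(E)\ge\eta$.
\end{lemma}

\begin{proof}
Under $\gamma$, $W$ is a simple random walk, and $\max_a\PP(W_j=a)\le j^{-1/2}$. The reflection principle gives, for integers $a,j\ge1$,
\[
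\PP\big(\min_{i\le j}W_i>-a\big)=\PP(-a<W_j\le a)\le a/\sqrt j.
\]
Hence $\PP(M<s)\le(1-\eta)/2$. Also $u_j:=\PP(\min_{i\le j}W_i\ge0)\le\sqrt{2/(j+1)}$ for all $j\ge0$.

Let $R=\{\sigma_1,\dots,\sigma_M\}$ and $m=2^l$. If $R$ meets $((a-1)m,am]$, then the minimum of $W$ over $[0,am]$ is attained in this interval. By time reversal and independence of increments, a given time $j$ attains that minimum with probability $u_ju_{am-j}$. For $a\ge2$, the interval therefore meets $R$ with probability at most
\[
\sum_{r=1}^m\frac2{\sqrt{(a-1)mr}}\le\frac4{\sqrt{a-1}}.
\]
Summing over $a$ gives $\E N_l(R)\le1+8\sqrt{n/m}$, so $\E\kappa_l(R)\le9$. By Markov's inequality, the average of $\kappa_l(R)$ over $l$ exceeds $\bar\kappa$ with probability at most $(1-\eta)/2$. Since $S(z)\subset R$, the lemma follows.
\end{proof}

Define $F:E\to\R^n$ by
\[
F(z)_i=\begin{cases}\Phi^{-1}\big(\Phi(z_i)+\frac12\big),&i\in S(z),\\ z_i,&i\notin S(z).\end{cases}
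\]
This is well defined because $z_i<0$ on $S(z)$. Since $\Phi'\le1/\sqrt{2\pi}$, each modified coordinate increases by more than one. Thus $F(z)-z\in\Theta(\cC,1)$.

\begin{lemma}\label{lem:F}
The map $F$ is injective and preserves Gaussian measure.
\end{lemma}

\begin{proof}
On each orthant in $E$, the map $F$ is a measure-preserving bijection onto another orthant. It suffices to recover $S(z)$ from the signs of $F(z)$. The walk of these signs is $W'_j=W_j+2|S(z)\cap[j]|$. Put $a=M-s$ and $\sigma_{M+1}=n+1$.

Before time $\sigma_{a+1}$ we have $W'_j=W_j\ge-a$. For $1\le r\le s$ and $\sigma_{a+r}\le j<\sigma_{a+r+1}$, we have $W'_j=W_j+2r\ge-a+r$. Moreover $W'_{\sigma_{a+r}-1}=-a+r-1$. Consequently $\min W'=-a$, and $\sigma_{a+r}-1$ is the last time at which $W'$ equals $\min W'+r-1$. This determines $S(z)$.
\end{proof}

Let $\Delta$ be any test and let $A=\{\Delta=0\}$. By Lemmas~\ref{lem:E} and~\ref{lem:F},
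\[
\cR^\dagger(\Delta,1)\ge\gamma(A^c)+\gamma\big(F^{-1}(A)\big)=\gamma(A^c)+\gamma\big(A\cap F(E)\big)\ge\gamma(F(E))\ge\eta.
\]
The risk is nonincreasing in $\mu$, so $\mu^\dagger(\cC)\ge1$.

\subsection{A fixed signal is detectable at amplitude of order $L^{-1/2}$}\label{app:easy}

Consider percolation on the tree of dyadic intervals. The root $[n]$ is retained, and each child of a retained interval is retained independently with probability $p=2^{-1/2}$. Let $U\subset[n]$ be the set of retained leaves.

\begin{lemma}\label{lem:perc}
Let $\beta^2=1/(2L)$ and $\lambda=(8\bar\kappa+5)\sqrt n/(sL)$, and let $U'$ be an independent copy of $U$. Then
\[
\E e^{\beta^2|U\cap U'|}\le2,\qquad\E e^{\lambda|U\cap S|}\ge e\quad\text{for every }S\in\cC.
\]
\end{lemma}

\begin{proof}
The set $U\cap U'$ is a percolation with parameter $1/2$. The first expectation is therefore $1+\chi_L$, where
\[
\chi_0=e^{\beta^2}-1\le1/L,\qquad1+\chi_{l+1}=(1+\chi_l/2)^2.
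\]
We have $1/\chi_{l+1}=1/\chi_l-1/(4+\chi_l)\ge1/\chi_l-1/4$. Hence $1/\chi_L\ge3L/4\ge1$.

For the second claim, fix $S\in\cC$ and write $\kappa_l=\kappa_l(S)$. For a dyadic interval $J$, put
\[
g_J=\log\E\big[e^{\lambda|U\cap S\cap J|}\,\big|\,J\text{ is retained}\big],\qquad y_l=2^{(l-L)/2}\sum_{|J|=2^l}g_J.
\]
Then $y_0=\lambda s/\sqrt n$ and $y_L=\log\E e^{\lambda|U\cap S|}$. If $J$ has children $J_1,J_2$, independence gives
\[
g_J=p\,\big(G(g_{J_1})+G(g_{J_2})\big),\qquad G(g)=p^{-1}\log(1-p+pe^g).
\]
We have $G(0)=0$, $G'(0)=1$ and $G''(g)\ge(1-p)e^{-g}\ge e^{-g}/4$ for $g\ge0$. So $G$ is convex and
\[
G(g)\ge g+\tfrac14(e^{-g}-1+g)\ge g+\frac{g^2}{8+4g}.
\]
Only $N_l(S)$ intervals of length $2^l$ have $g_J\ne0$. Jensen's inequality over these intervals yields
\[
y_{l+1}=2^{(l-L)/2}\sum_{|J|=2^l}G(g_J)\ge\kappa_l\,G(y_l/\kappa_l)\ge y_l+\frac{y_l^2}{8\kappa_l+4y_l}.
\]
Thus $y_l$ is increasing, and $1/y_l-1/y_{l+1}\ge1/(8\kappa_l+5y_l)$. If $y_L\le1$, then summing over $l$ and using convexity gives
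\[
\frac1{y_0}>\sum_{l=0}^{L-1}\frac1{8\kappa_l+5}\ge\frac L{8\bar\kappa+5}=\frac1{y_0},
\]
a contradiction. Hence $y_L>1$.
\end{proof}

Let $\ell(y)=\E_U\exp(\beta\ip{\one_U}y-\beta^2|U|/2)$ and $Q=P_{1/2}(\ell^2)$. By Lemma~\ref{lem:perc}, $\E Q(Z)=\E\ell(Z)^2\le2$. Put $r=\log(4/\eta)\ge1$ and $\mu=2r\lambda/\beta\asymp L^{-1/2}$. If $\theta\ge\mu\one_S$ with $S\in\cC$, the lemma and Jensen's inequality give
\[
\E\,\ell(\theta/2+Z)=\E e^{\beta\ip{\one_U}\theta/2}\ge\E e^{r\lambda|U\cap S|}\ge e^r.
\]
Now $Q(\theta+z)=P_{1/2}f(z)$ with $f=\ell(\theta/2+\cdot)^2$. Inequality \eqref{eq:borell} with exponents $1/2$ and $-1$ gives $\E[1/Q(\theta+Z)]\le e^{-2r}$. By Markov's inequality, the test $\one\{Q>e^r\}$ has ordinary risk at most $3e^{-r}<\eta$. Hence $\mu^*(\cC)\lesssim L^{-1/2}$, which completes the proof of the first part of Theorem~\ref{thm:main}. \qed

\section{Proof of upper bound}

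We may assume that $\mu^*(T)$ is finite. We use the notation of Section~\ref{sec:ub} and put $A=10/(1-\eta)$.

\subsection{Every template has a window}

\begin{lemma}\label{lem:cert}
For every $x\in A\mu_0T$ there is $k\ge1$ with $V_k\ne0$ and
\begin{equation}\label{eq:cert}
\sum_{I\in[n]^k}x^I\sqrt{q_k(I)}\ge3k^{k/2}.
\end{equation}
\end{lemma}

\begin{proof}
Some test has ordinary risk below $\eta$ at $\mu_0$. By \eqref{eq:second}, every finitely supported prior on $\mu_0T$ satisfies
\[
\|\E\Psi(\theta)\|^2=\E e^{\ip\theta{\theta'}}-1\ge4(1-\eta)^2.
\]
Hence $\|V\|\ge2(1-\eta)$. Let $y=x/A\in\mu_0T$. Since $V$ is the projection of zero onto a closed convex set containing $\Psi(y)$,
\[
\sum_{k\ge1}\frac{\ip{V_k}{y^{\otimes k}}}{\sqrt{k!}}\ge\|V\|^2\ge(1-\eta)\|V\|.
\]
For some $k$, the $k$th term is at least $2^{-k}(1-\eta)\|V\|$. Using $\|V_k\|\le\|V\|$ and $k!\ge(k/e)^k$, we obtain
\[
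\sum_Iy^I\sqrt{q_k(I)}\ge(1-\eta)(2\sqrt e)^{-k}k^{k/2}.
\]
Multiply by $A^k$ and use $10/(2\sqrt e)>3$.
\end{proof}

\begin{lemma}\label{lem:window}
For every $x\in A\mu_0T$ there is a window $w$ with $\ip wx\ge z_w$.
\end{lemma}

\begin{proof}
Take $k$ from Lemma~\ref{lem:cert} and write $q=q_k$. Call a coordinate $i$ \emph{large} if $x_i>\sqrt k$. Call a tuple $I$ of length at most $k$ \emph{heavy} if $q(I)\ge K^{-2k}$. Every prefix of a heavy tuple is heavy.

The sum in \eqref{eq:cert} has at most $K^k$ nonzero terms. A tuple that is not heavy and has no large coordinate contributes at most $k^{k/2}K^{-k}$. Together, such tuples contribute at most $k^{k/2}$. One of the following cases must therefore occur.

\medskip\noindent\underline{Case 1}: \emph{the tuples with a large coordinate contribute at least $k^{k/2}$.}
One of them satisfies $x^I\sqrt{q(I)}\ge k^{k/2}K^{-k}$. Let $i$ be an entry of $I$ that maximizes $x_i$, and put $b=x_i>\sqrt k$. By exchangeability and the inequality $k\log(b^2/k)\le b^2$,
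\[
q(i)\ge q(I)\ge K^{-2k}(k/b^2)^k\ge K^{-2k}e^{-b^2}.
\]
Hence $\rho(e_i)\ge(4K^2)^{-k}e^{-b^2}\ge\Lambda^{-b^2}$. Since $b\ge1$, we get $z_{e_i}\le b=\ip{e_i}x$.

\medskip\noindent\underline{Case 2}: \emph{the heavy tuples with no large coordinate contribute at least $k^{k/2}$.}
Let $\bar x$ be $x$ with its large coordinates set to zero, and define
\[
F_j=\sum_{I\in[n]^j\text{ heavy}}\bar x^I\sqrt{q(I)},\qquad0\le j\le k.
\]
Then $F_0=1$ and $F_k\ge k^{k/2}$. All terms are nonnegative, so for $j<k$,
\[
F_{j+1}\le\sum_{I\in[n]^j\text{ heavy}}\bar x^I\sum_i\bar x_i\sqrt{q(I,i)}=\sum_{I\in[n]^j\text{ heavy}}\bar x^I\sqrt{q(I)}\;\ip{w_{k,I}}{\bar x}.
\]
It follows that some heavy $I$ of length less than $k$ satisfies
\begin{equation}\label{eq:slice}
\ip{w_{k,I}}{\bar x}\ge\sqrt k.
\end{equation}
Its weight is at least $2^{-k-1}K^{-2k}/k\ge(4K^2)^{-k}\ge\Lambda^{-k}$. Thus $z_{w_{k,I}}\le\sqrt k\le\ip{w_{k,I}}x$.
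\end{proof}

\subsection{Proof of Proposition~\ref{prop:scan} and of Theorem~\ref{thm:main}, part 2}

We have $z_w\ge1$ and $\Lambda^{-z_w^2}\le\rho(w)$. For $r>0$, a union bound gives
\begin{equation}\label{eq:union}
\PP\big(t_\scan(Z)>\sqrt{2\log\Lambda}+r\big)\le\sum_w2\Lambda^{-z_w^2}e^{-r^2/2}\le2e^{-r^2/2}.
\end{equation}
So $t_\scan(Z)\le h$ with probability at least $1-\eta/3$. The windows are nonnegative. On this event, Lemma~\ref{lem:window} therefore shows that every $\theta\ge\mu t$ with $t\in T$ satisfies
\[
t_\scan(\theta+Z)\ge\frac\mu{A\mu_0}-h>h.
\]
This proves Proposition~\ref{prop:scan}.

For the same reason, the set $\{A\mu_0w/z_w\}$ is admissible in the definition of $\widetilde w(T)$. Integrating \eqref{eq:union} and letting $\mu_0$ decrease to $\mu^*(T)$ gives
\[
\widetilde w(T)\le A\big(\sqrt{2\log\Lambda}+\sqrt{2\pi}\big)\mu^*(T).
\]
Next, let $\mathcal V$ be any admissible set, put $N(y)=\sup_{v\in\mathcal V}|\ip vy|$, and suppose that $a=\E N(Z)$ is finite. With probability at least $1-\eta/3$ we have $N(Z)\le3a/\eta$. On this event $N(\theta+Z)\ge\mu-3a/\eta$ for all $\theta\in\Theta(T,\mu)$. The test $\one\{N>3a/\eta\}$ thus has noise-aware risk at most $2\eta/3$ when $\mu>6a/\eta$. Hence $\mu^\dagger\le6\widetilde w/\eta$. Finally, $\mu^*\le\mu^\dagger$ because $\cR\le\cR^\dagger$. \qed

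\subsection{Proof of Corollary~\ref{cor:sets}}

Let $M=\lceil\log_2(2K)\rceil$ and $h'=h+\sqrt{2\log M}$. For each window $w$, use the nonempty sets among
\[
B_m=\{i:w_i>2^{-m}\},\qquad1\le m\le M,
\]
with cutoff $z_wh'$. Their sizes are at most $4^M\le16K^2$. As in \eqref{eq:union}, the noise exceeds none of the cutoffs with probability at least $1-\eta/3$.

Fix $x\in A\mu_0T$. In Case 1 of Lemma~\ref{lem:window}, the window is already a set. In Case 2, take $w$ from \eqref{eq:slice}. Summing geometric series coordinatewise gives
\[
w\le2^{-M}\one_{[n]}+\sum_{m=1}^M2^{-m}\one_{B_m},\qquad\sum_{m=1}^M4^{-m}|B_m|\le\frac43.
\]
Since $\|\bar x\|_1\le K\sqrt k$, the first inequality implies $\sum_m2^{-m}\ip{\one_{B_m}}x\ge\sqrt k/2$. The second implies $\sum_m2^{-m}\sqrt{|B_m|}\le\sqrt{4M/3}$. In both cases, some set $B$ attached to a window $w$ satisfies
\[
\frac{\ip{\one_B}x}{\sqrt{|B|}}\ge\frac{z_w}{\sqrt{6M}}.
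\]
It suffices to take $\mu>2A\mu_0h'\sqrt{6M}$, and $h'\sqrt M\lesssim\log(eK)$. \qed

\subsection{Proof of Proposition~\ref{prop:erase}}

A strategy draws $S\in\cC$ from a prior, independently of $Z$. It then chooses an allowed $S'\subset S$ by a Markov kernel depending on $(S,Z)$. The resulting laws $P$ of $Y=\mu\one_{S'}+Z$ form a convex set, and all have densities with respect to $\gamma$. Randomized tests $\varphi:\R^n\to[0,1]$ form a convex weak-star compact subset of $L^\infty(\gamma)$. The objective below is affine and continuous in each argument, so the minimax theorem \cite{Sion} gives
\[
\min_\varphi\sup_P\Big\{\int\varphi\,d\gamma+\int(1-\varphi)\,dP\Big\}=\sup_P\int\min(dP,d\gamma).
\]
Put $\delta=\eta/8$. Suppose that this value is at most $2\delta$, and take a Borel minimizer $\varphi$. Consider the strategies that fix $S$ and choose $S'$ to minimize $\varphi(\mu\one_{S'}+Z)$. By Markov's inequality, the risk in the proposition is at most $4\delta<\eta$ for $\Delta=\one\{\varphi>1/2\}$.

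Otherwise, some strategy has $\int\min(dP,d\gamma)>2\delta$. We show that $\mu\le C\mu^*(\cC_{\alpha/2})$ in this case. Given all the variables, let an event $E$ occur with probability $\min\{1,(dP/d\gamma)(Y)^{-1}\}$. Then $\PP(E)>2\delta$ and $\PP(Y\in\cdot\,,E)\le\gamma$. The family $\cC'=\{S:\PP(E\mid S)\ge\delta\}$ has prior probability at least $\delta$.

Condition on $S\in\cC'$. The vector $Z$ remains standard Gaussian and independent of $S$. Set $x=\mu\one_{S'}$ on $E$ and $x=0$ otherwise. The law of $x+Z$ is at most $D\gamma$, where $D=1+1/\delta$. Define
\[
G_S=\{i\in S:\PP(i\in S'\mid S,E)\ge\alpha/2\}.
\]
Since $\alpha|S|\le|G_S|+\alpha|S|/2$, we have $G_S\in\cC_{\alpha/2}$.

Apply Lemma~\ref{lem:dec} below with $\xi_S=\mu\one_{G_S}$ and $\kappa=\alpha\delta/2$. It gives a prior on the vectors $c\mu\one_{G_S}$ with second moment at most $D^2$. Multiplying these vectors by $\varepsilon\le1$ reduces this bound to $D^{2\varepsilon^2}$, by Jensen's inequality. Choose $\varepsilon$ so that $D^{2\varepsilon^2}\le1+4(1-\eta)^2$. Then \eqref{eq:second} gives $\mu^*(\cC_{\alpha/2})\ge\varepsilon c\mu$, where $\varepsilon c$ depends only on $\alpha$ and $\eta$. \qed

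\section{Additional technical lemmas}

\begin{lemma}[Decoupling]\label{lem:dec}
Let $S$ take finitely many values, let $\xi_S\in\R_+^n$, and let $Z\sim\gamma$ be independent of $S$. Let $x$ be a bounded random vector in $\R_+^n$, which may depend on $(S,Z)$. Suppose that
\[
\PP(x_i\ge\xi_{S,i}\mid S)\ge\kappa>0\quad\text{for all }i,
\]
and that the law of $x+Z$ is at most $D\gamma$. Put $c=4^{-1/\kappa}/2$. Then there is a prior on the vectors $c\xi_S$ whose independent draws satisfy $\E e^{\ip y{y'}}\le D^2$.
\end{lemma}

\begin{proof}
Write $y_S=c\xi_S$, and let $\pi_S>0$ be the probabilities of the values of $S$. We first perform a symmetric matrix scaling \cite{Sinkhorn}. The function
\[
f\mapsto\tfrac12\sum_{S,S'}\pi_S\pi_{S'}e^{f_S+f_{S'}+\ip{y_S}{y_{S'}}}-\sum_S\pi_Sf_S
\]
is coercive, as one sees by keeping only the diagonal terms of the double sum. Take a minimizer and put
\[
\nu=\sum_S\pi_Se^{f_S}\delta_{y_S},\qquad U(v)=\int e^{\ip vy}\,d\nu(y),\qquad u=\E\log U(y_S).
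\]
Stationarity says that $e^{f_S}U(y_S)=1$. Hence $\iint e^{\ip y{y'}}d\nu\,d\nu=1$. The inner products are nonnegative, so the total mass satisfies $|\nu|\le1$. Jensen's inequality gives $|\nu|\ge e^{-u}$. The prior $\nu/|\nu|$ thus has second moment at most $e^{2u}$, and it remains to prove that $u\le\log D$.

Let $\ell(v)=\int e^{\ip vy/2-\|y\|^2/8}d\nu(y)$. The function $\log\ell$ is convex and coordinatewise nondecreasing. Let $G=\{i:x_i\ge\xi_{S,i}\}$. Define $b$ by $b_i=4^{1/\kappa}y_{S,i}$ on $G$ and $b_i=y_{S,i}$ elsewhere. Then $b\le x/2+y_S$, so
\begin{equation}\label{eq:decup}
\E\log\ell(Z+b)\le\tfrac12\E\log\ell(Z+x)+\tfrac12\E\log\ell(Z+2y_S)\le\tfrac12\log D+\tfrac12u.
\end{equation}
The last step uses Jensen's inequality, $\E\ell(Z+x)\le D|\nu|$, and $\E[\ell(Z+2y_S)\mid S]=U(y_S)$.

For a multi-index $m$ with $\nu_m:=\int y^m\,d\nu>0$, define
\[
\ell_m(v)=\frac1{\nu_m}\int y^me^{\ip vy/2-\|y\|^2/8}d\nu(y),\qquad
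M_m=\frac1{\nu_m^2}\iint y^m(y')^me^{\ip y{y'}/2}d\nu\,d\nu.
\]
We have $\ell_m=P_{1/\sqrt2}\,g$, where $g$ is the likelihood ratio for the signal $y/\sqrt2$ under the prior $y^md\nu/\nu_m$. Here $\E g(Z)=1$ and $\E g(Z)^2=M_m$, so H\"older's inequality gives $\|g\|_{1/2}\ge1/M_m$. By \eqref{eq:borell} with exponents $1/2$ and $0$,
\[
\E\log\ell_m(Z)\ge-\log M_m.
\]

The numbers $p_S(m)=y_S^m\nu_m/(m!\,U(y_S))$ form a probability distribution on multi-indices. Their average over $S$ is $\bar p(m)=\nu_m^2/m!$. Expanding $e^{\ip by/2}$ gives
\[
\ell(Z+b)=U(y_S)\sum_mp_S(m)\,2^{-|m|}\,4^{\kappa^{-1}\sum_{i\in G}m_i}\,\ell_m(Z).
\]
Take logarithms, apply Jensen's inequality to $p_S$, and take expectations. Since $\PP(i\in G\mid S)\ge\kappa$ and $Z$ is independent of $S$,
\[
\E\log\ell(Z+b)\ge u-\sum_m\bar p(m)\log\big(2^{-|m|}M_m\big)\ge u-\log\sum_m\bar p(m)2^{-|m|}M_m.
\]
The last sum equals $\iint e^{\ip y{y'}/2}e^{\ip y{y'}/2}d\nu\,d\nu=1$. Comparing with \eqref{eq:decup} gives $u\le\log D$.
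\end{proof}

\begin{lemma}[Soft thresholding]\label{lem:soft}
Let $X^1,\dots,X^m$ be standard Gaussian vectors in $\R^d$, with arbitrary dependence between them. Let $1\le s\le d$, $H=\log(em)$ and $\Gamma=\log(1+dH/s^2)+H/s$. There are $\tau,h_0\ge0$ with $\tau+h_0/s\lesssim\sqrt\Gamma$ such that
\[
\PP\Big(\max_{a\le m}\Big|\sum_{j=1}^d\st_\tau(X^a_j)\Big|>h_0\Big)\le\eta/3.
\]
\end{lemma}

\begin{proof}
The variable $\st_\tau(X_j^a)$ is symmetric. Away from zero, its density is at most $e^{-\tau^2/2}$ times the standard normal density. Therefore
\[
\E e^{\lambda\st_\tau(X_j^a)}=\E\cosh\big(\lambda\st_\tau(X_j^a)\big)\le1+e^{-\tau^2/2}(e^{\lambda^2/2}-1).
\]
By Chernoff's inequality and a union bound, for any $\lambda>0$ we may take
\[
h_0=\lambda^{-1}\Big(de^{-\tau^2/2}(e^{\lambda^2/2}-1)+\log(6m/\eta)\Big).
\]
If $dH\le s^2$, choose $\tau=0$ and $\lambda=\sqrt{H/d}\le1$. Then $(h_0/s)^2\lesssim dH/s^2\lesssim\Gamma$.

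Otherwise, choose $\lambda=(H/s)\wedge\sqrt{H/s}$ and $\tau^2=2\log(dH/s^2)+\lambda^2\lesssim\Gamma$. The first term in the parentheses is at most $s^2\lambda^2/(2H)\le H/2$. Hence $h_0/s\lesssim H/(s\lambda)=\max\{1,\sqrt{H/s}\}\lesssim\sqrt\Gamma$.
\end{proof}

\section{Additional justifications: submatrices and sparse vectors}

\subsection{Proof of Proposition~\ref{prop:sub}}

The lower bound follows from $\mu^\dagger\ge\mu^*$ and Theorem 1 of \cite{KC}.

For the upper bound, let $\mathcal J$ be a family of $m$ nonempty sets of rows. Take $\tau$ and $h_0$ from Lemma~\ref{lem:soft} with $d=d_2$ and $s=s_2$. Reject when
\[
\max_{J\in\mathcal J}\ \sum_{j=1}^{d_2}\st_\tau\Big(|J|^{-1/2}\sum_{i\in J}Y_{ij}\Big)>h_0.
\]
With probability at least $1-\eta/3$, all these sums lie in $[-h_0,h_0]$ when $Y=Z$. On this event, add any signal whose rows are contained in some $J\in\mathcal J$. The function $\st_\tau$ is nondecreasing and satisfies $\st_\tau(y+b)-\st_\tau(y)\ge b-2\tau$. The sum for $J$ therefore increases by at least $s_2(\mu s_1/\sqrt{|J|}-2\tau)$. This exceeds $2h_0$ when $\mu^2\ge C|J|\Gamma/s_1^2$, for a suitable $C$ depending on $\eta$.

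First take $\mathcal J=\{[d_1]\}$. Then $H=1$, and $1/s_2\lesssim\log(1+d_2/s_2^2)$ because $d_2\ge s_2$. We obtain $(\mu^\dagger)^2\lesssim\phi_{12}$, and $(\mu^\dagger)^2\lesssim\phi_{21}$ by symmetry.

Next assume, by symmetry, that $H_1\le H_2$. Let $\mathcal J$ consist of all sets of $s_1$ rows. This gives
\[
(\mu^\dagger)^2\lesssim\psi_{12}+\frac{H_1}{s_1s_2}.
\]
Put $r=d_1/s_1\ge1$ and $v=H_1/s_1\le2+\log r$. If $v\le4$, then $v\lesssim\log(1+v)$. If $v>4$, then $v\le2\log r$. In both cases $v\lesssim\log(1+rv)$. Hence
\[
\frac{H_1}{s_1s_2}\lesssim\frac1{s_2}\log\Big(1+\frac{d_1H_1}{s_1^2}\Big)\le\psi_{21},
\]
and $(\mu^\dagger)^2\lesssim\psi_{12}+\psi_{21}$. \qed

\subsection{Proof of Proposition~\ref{prop:width}}

Proposition~\ref{prop:sub} with $d_1=s_1=1$ gives $(\mu^\dagger)^2\asymp\log(1+n/s^2)\asymp\log\log n$.

Let $\mathcal V$ be admissible for $\widetilde w(\cC)$, and suppose that $N(y)=\sup_{v\in\mathcal V}|\ip vy|$ has finite Gaussian mean. Then $N$ is a seminorm with $N(\one_S)\ge1$ for all $S\in\cC$.

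Let $S$ index the $s$ largest coordinates of $Z$. By symmetry,
\[
\E[Z\mid S]=(a+b)\one_S-b\one_{[n]},\qquad b=\frac{sa}{n-s},
\]
where $a$ is the expected average of these coordinates. Comparing them with the maxima of $s$ disjoint blocks of size $\lfloor n/s\rfloor$ gives $a\gtrsim\sqrt{\log n}$. Apply Jensen's inequality twice, conditioning first on $S$ and then on $\sum_iZ_i$:
\[
\E N(Z)\ge a-bN(\one_{[n]}),\qquad\E N(Z)\ge\sqrt{\frac2{\pi n}}\,N(\one_{[n]}).
\]
For $s\le n/2$, these inequalities combine to give
\[
\E N(Z)\ge\frac a{1+b\sqrt{\pi n/2}}\ge\Big(\frac1a+\frac{3s}{\sqrt n}\Big)^{-1}\gtrsim\sqrt{\log n}.
\]
Taking the infimum over $\mathcal V$ completes the proof. \qed

\end{document}
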